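\documentclass[conference]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\mc}{\mathcal}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\QQ}{\mathcal{Q}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\R}{\mathsf{R}}
\newcommand{\f}{\mathsf{f}}

\begin{document}

\title{Empirical Coordination with Non-Causal Encoding: Hybrid Coding Guarantees $1-1/e$ without Feedback and No Constant Factor with Feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For an i.i.d. source and a discrete memoryless channel, the distributions that a causal encoder and a decoder can coordinate are known, with or without feedback. For a non-causal encoder, the standard inner bound is hybrid coding. We determine how far it can be from optimal. Without feedback, every achievable distribution satisfies the information constraint of hybrid coding up to $I(X;Y)/(e-1)$. As a result, single-letter hybrid coding earns at least a fraction $1-1/e$ of the optimal value of every nonnegative utility. Over all finite alphabets, both constants are best possible, and coding over any fixed number of letters does not improve the fraction. With feedback, the guarantee $1-1/e$ remains valid if no term of the utility involves both the channel input and the decoder output. For general utilities, the feedback version of hybrid coding, over any fixed number of letters, can earn an arbitrarily small fraction of the optimum.
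\end{abstract}

\section{Introduction}

Feedback leaves the capacity of a memoryless channel unchanged \cite{Shannon}, but it enlarges the set of joint behaviors available to an encoder and a decoder \cite{LT}. These behaviors are the subject of empirical coordination \cite{GHN}, \cite{CPC}, which asks for the joint frequencies of source symbols, channel symbols and decoder outputs that a code can produce. The answer determines the optimal value of every long-run utility, distortion or cost.

Cuff and Schieler \cite{CS} solved the point-to-point problem for strictly causal and causal encoders. Le Treust solved the same two cases with channel feedback \cite{LT}, and the cases of a strictly causal or causal decoder \cite{LT17}. When neither device is causal, \cite{CS} gives an inner bound based on hybrid coding \cite{MLK}. It is tight for a perfect channel, for lossless decoding, and when source and channel variables are independent, and the general problem is stated as open in \cite{LT17}, \cite{LTstate}. The same difficulty appears in state communication \cite{SCCK}, \cite{CKM}. There, Bross and Lapidoth \cite{BL} solved the causal cases with feedback and gave bounds for the non-causal case. Constant-factor guarantees are known for particular Gaussian problems, such as the vector Witsenhausen problem \cite{GS}. We know of no earlier guarantee for hybrid coding that holds for all sources and channels.

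\begin{figure}[!ht]
\centering
\setlength{\unitlength}{1pt}
\begin{picture}(240,48)
\put(12,32){\circle{22}}\put(12,32){\makebox(0,0){$\PP_{\sf u}$}}
\put(23,32){\vector(1,0){35}}\put(40,40){\makebox(0,0){$U^n$}}
\put(58,21){\framebox(22,22){$\mc C$}}
\put(80,32){\vector(1,0){39}}\put(99,40){\makebox(0,0){$X_i$}}
\put(130,32){\circle{22}}\put(130,32){\makebox(0,0){$\mc T$}}
\put(141,32){\vector(1,0){39}}\put(160,40){\makebox(0,0){$Y^n$}}
\put(180,21){\framebox(22,22){$\mc D$}}
\put(202,32){\vector(1,0){33}}\put(218,40){\makebox(0,0){$V^n$}}
\put(130,21){\line(0,-1){17}}\put(130,4){\line(-1,0){61}}
\put(69,4){\vector(0,1){17}}\put(100,12){\makebox(0,0){$Y^{i-1}$}}
\end{picture}
\caption{Non-causal encoder and decoder. The lower link is present only in the case with feedback.}\label{fig}
\end{figure}

This article finds the exact worst-case loss of hybrid coding in the setting of Fig.~\ref{fig}. Without feedback, we prove a single-letter outer bound that differs from the inner bound of \cite{CS} by the term $I(X;Y)/(e-1)$. It follows that hybrid coding earns at least $1-1/e\simeq0.632$ of the optimal value of any nonnegative utility. Examples with large alphabets show that this fraction is exact, even for hybrid coding over any fixed number of letters. With feedback, the same fraction is guaranteed for utilities that do not couple the channel input to the decoder output, and no positive fraction is guaranteed in general. The failure occurs on a class of channels for which hybrid coding is exactly optimal without feedback. Thus the simplification that feedback brings for causal encoders \cite{LT} can be reversed for non-causal ones.

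Sec.~\ref{sec:model} contains the definitions. The results without and with feedback are in Sec.~\ref{sec:main} and \ref{sec:fb}, and the two extremal examples are in Sec.~\ref{sec:ex}. Sec.~\ref{sec:concl} concludes, and the Appendix contains the proofs.

\section{System model}\label{sec:model}

The alphabets $\mc U,\mc X,\mc Y,\mc V$ are finite. The source is i.i.d. with distribution $\PP_{\sf u}$. The channel $\mc T(y|x)$ is memoryless and has capacity $C$. Logarithms are in base two, $e$ is Euler's number, and $[m]=\{1,\dots,m\}$. For a set $A$ of indices, $U_A=(U_i)_{i\in A}$.

\begin{definition}
A code of length $n$ with non-causal encoder and feedback consists of functions
\begin{align}
f_i&:\mc U^n\times\mc Y^{i-1}\longrightarrow\mc X,\qquad i\in[n],\\
g&:\mc Y^n\longrightarrow\mc V^n.
\end{align}
It is a code without feedback if each $f_i$ depends on $u^n$ only.
\end{definition}

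\begin{definition}
A distribution $\QQ(u,x,y,v)$ is achievable if, for every $\varepsilon>0$ and all large $n$, some code brings the empirical distribution of $(U^n,X^n,Y^n,V^n)$ within total variation $\varepsilon$ of $\QQ$, with probability at least $1-\varepsilon$. The sets of achievable distributions without and with feedback are $\mc A$ and $\mc A_\f$.
\end{definition}

The \emph{mean distribution} of a code is the law of $(U_\tau,X_\tau,Y_\tau,V_\tau)$, where $\tau$ is an independent uniform element of $[n]$. By repeating a code and applying the law of large numbers, $\mc A$ and $\mc A_\f$ are the closures of the corresponding sets of mean distributions. A \emph{utility} is a function $\Phi(u,x,y,v)\ge0$. The maxima of $\E[\Phi]$ over $\mc A$ and $\mc A_\f$ are denoted by $\Phi^\star$ and $\Phi^\star_\f$.

\begin{definition}
$\Q_\f$ is the set of distributions, with a finite auxiliary random variable $W$, of the form
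\begin{equation}
\PP_{\sf u}(u)\,\QQ(w,x|u)\,\mc T(y|x)\,\QQ(v|u,w,y).\label{eq:law}
\end{equation}
$\Q$ is the subset in which the last factor does not depend on $u$. The information constraint of \eqref{eq:law} is
\begin{align}
\R&=I(W;Y)-I(W;U)-I(U;V|W,Y)\label{eq:R}\\
&=I(U,W;Y)-I(U;W,Y,V).\label{eq:R2}
\end{align}
The values of hybrid coding, $\Phi_1$ and $\Phi_{1,\f}$, are the suprema of $\E[\Phi]$ over $\Q$ and $\Q_\f$ subject to $\R\ge0$.
\end{definition}

On $\Q$, the constraint reduces to $\R=I(W;Y)-I(W;U)$.

The $k$-letter values $\Phi_k$ and $\Phi_{k,\f}$ are defined in the same way, for blocks of $k$ source symbols and $k$ channel uses. The utility of a block is the average $\Phi^{(k)}$ of its $k$ utilities. For $\Phi_{k,\f}$ we allow feedback inside a block: an input of the block channel is a strategy, that is, a list of maps $\mc Y^{t-1}\to\mc X$, $t\in[k]$. Clearly $\Phi_1\le\Phi_k\le\Phi_{k,\f}$.

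\section{Approximate characterization of achievable distributions}\label{sec:main}

The two theorems of this section concern codes without feedback. The first item below is \cite[Theorem 1]{CS}, see also \cite[Theorem III.1]{LTstate}.

\begin{theorem}[Non-causal encoding without feedback]\label{th:region}\mbox{}\\
1) If $\QQ$ is the marginal of a distribution in $\Q$ with $I(W;Y)-I(W;U)>0$, then $\QQ\in\mc A$.\\
2) If $\QQ\in\mc A$, then it is the marginal of a distribution in $\Q$ with
\begin{equation}
I(W;Y)-I(W;U)\ \ge\ -\frac{I(X;Y)}{e-1}\label{eq:main}
\end{equation}
and $|\mc W|\le|\mc U\times\mc X\times\mc Y\times\mc V|+1$.\\
3) If $1/(e-1)$ is replaced by any smaller constant, then 2) fails for some source and channel.
\end{theorem}

Item 2) is proved in Appendix~\ref{app:conv}. The auxiliary variable consists of the other channel outputs and of a random fraction $s$ of the other source symbols. Let $\psi(s)$ be the information per letter that the outputs carry about a random fraction $s$ of the source. In \eqref{eq:R2}, the first term is at least $\psi(s)$ and the second is at most $\psi'(s)$. If the constraint were very negative for every $s$, then $\psi$ would grow exponentially and exceed $I(X;Y)$ at $s=1$.

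Differentiating information along a random subset is the idea of the area theorem \cite{AKtB}. The passage from a differential inequality to $1-1/e$ is familiar from submodular maximization \cite{CCPV}.

\begin{theorem}[Utility without feedback]\label{th:util}\mbox{}\\
1) For every source, channel, nonnegative utility and $k\ge1$,
\begin{equation}
\Big(1-\frac1e\Big)\Phi^\star\le\Phi_1\le\Phi_k\le\Phi^\star.
\end{equation}
2) For every $k\ge1$ and $\varepsilon>0$, there are a source, a channel and a $\{0,1\}$-valued utility such that
\begin{equation}
\Phi^\star=1,\qquad\Phi_k\le1-\frac1e+\varepsilon.
\end{equation}
\end{theorem}

Item 1) is proved in Appendices~\ref{app:basic} and \ref{app:conv}. A fraction $1/e$ of the channel uses is run at capacity, which pays for the deficit in \eqref{eq:main} on the other uses. The last items of both theorems follow from the example of Sec.~\ref{sec:ex1}.

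\section{Feedback defeats the approximation}\label{sec:fb}

When $W$ is independent of $U$, expression \eqref{eq:R} is the optimal constraint for a causal encoder with feedback \cite{LT}. The further choice $W=X$ gives the one for a strictly causal encoder. A non-causal encoder can correlate $W$ with $U$ at the price $I(W;U)$, as in Gel'fand--Pinsker coding \cite{GP}. This combination is used for state estimation in \cite{BL}.

\begin{theorem}[Non-causal encoding with feedback]\label{th:fb}\mbox{}\\
1) If $\QQ$ is the marginal of a distribution in $\Q_\f$ with $\R>0$, then $\QQ\in\mc A_\f$. Moreover, $\Phi_{k,\f}\le\Phi^\star_\f$ for every $k$.\\
2) If $\QQ\in\mc A_\f$, then some distribution in $\Q_\f$ has the same marginals as $\QQ$ on $(U,X,Y)$ and on $(U,Y,V)$, and satisfies $\R\ge-I(X;Y)/(e-1)$. For a nonnegative utility of the form $\Phi'(u,x,y)+\Phi''(u,y,v)$,
\begin{equation}
\Big(1-\frac1e\Big)\Phi^\star_\f\le\Phi_{1,\f}\le\Phi^\star_\f.
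\end{equation}
3) For every $k\ge1$ and $\varepsilon>0$, there are a source, a channel and a $\{0,1\}$-valued utility such that
\begin{equation}
\Phi^\star_\f=1,\qquad\Phi_{k,\f}\le\varepsilon,\qquad\Phi^\star=\Phi_1\le\varepsilon.
\end{equation}
\end{theorem}

Items 1) and 2) are proved in Appendices~\ref{app:basic} and \ref{app:conv}, and item 3) in Sec.~\ref{sec:ex2}. We add three comments.

$\bullet$ With feedback, the future outputs depend on the present channel noise, so they cannot be placed in $W$. The converse then loses track of the joint law of $X$ and $V$. Item 3) shows that this loss is real.

$\bullet$ Any $\QQ\in\mc A_\f$ extends to $\Q_\f$ through $W=(U,X)$, which describes the source without loss and gives $\R\ge-H(U)$. For $C>0$, time sharing as in \eqref{eq:mix} therefore yields
\begin{equation}
\Phi_{1,\f}\ge\frac{C}{C+H(U)}\,\Phi^\star_\f.\label{eq:triv}
\end{equation}
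Sec.~\ref{sec:ex2} shows that this crude bound is asymptotically exact in the worst case.

$\bullet$ A channel $\mc T(y|u,x)$ whose state is the source can be viewed as a channel with input $(U,X)$. The bounds on $\R$ in item 2) of Theorems~\ref{th:region} and \ref{th:fb} thus apply to non-causal state communication, with $I(U,X;Y)$ in place of $I(X;Y)$. The fraction $1-1/e$ does not follow there, since the encoder cannot choose the state during time sharing.

\section{Examples: two extremal channels}\label{sec:ex}

In both examples, $k$ and $m$ are fixed integers and $L$ is large. Constants in $O(\cdot)$ depend only on $k$ and $m$. The source is uniform on a set $\mc U$ of size $N$, and $M=N^{k+1}$. The channel input contains a position $j\in[m]$ and a vector $\xi\in\mc U^m$. The utility requires $\xi_j=u$ and leaves the other coordinates of $\xi$ to the encoder.

\subsection{Without feedback: the fraction $1-1/e$}\label{sec:ex1}

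Let $m\ge3k+2$ and
\begin{equation}
D=(m-1)!\,L,\qquad\Lambda=D\sum_{r=1}^{m-1}\frac1{r!},\qquad N=2^{2(\Lambda+D)}.
\end{equation}
For each $j\in[m]$, $a\in[M]$ and nonempty $G\subseteq[m]\setminus\{j\}$, take a table
\begin{equation}
h_{j,a,G}:\mc U^G\longrightarrow\{0,1\}^{(m-1-|G|)!\,L}.
\end{equation}
Let $h_{j,a}(\xi)$ be the concatenation of the strings $h_{j,a,G}(\xi_G)$ over all $G$. It has $\Lambda$ bits.

On input $x=(j,\xi)$, the channel draws $a$ uniformly from $[M]$ and outputs
\begin{equation}
y=\big(j,\,a,\,h_{j,a}(\xi)\big).
\end{equation}
Hence $C\le\Lambda+\log m$. The decoder outputs a list $v=(a'_i,z'_i)_{i\in[m]}$, with $a'_i\in[M]$ and $z'_i\in\{0,1\}^\Lambda$. The utility is $1$ if
\begin{equation}
\xi_j=u\quad\text{and}\quad h_{i,a'_i}(\xi)=z'_i\ \text{ for all }i\in[m],\label{eq:win1}
\end{equation}
and $0$ otherwise.

A code of length $m$ always earns utility $1$. It sets $\xi=(U_1,\dots,U_m)$ and sends $(j,\xi)$ at time $j$. At every time, the decoder lists the $m$ pairs that it received. So $\Phi^\star=1$.

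\begin{proposition}\label{pr:1}
Let $D'=D-3kD/(m-1)$. For large $L$, the tables can be chosen so that every $k$-letter distribution in $\Q$ satisfies
\begin{equation}
\R\le k\Lambda-k(\Lambda+D')\,\E\big[\Phi^{(k)}\big]+O(\log L).\label{eq:p1}
\end{equation}
\end{proposition}

The proof is in Appendix~\ref{app:ex1}. The table lengths balance two effects. Whichever other coordinates of $\xi$ the decoder knows, the equations \eqref{eq:win1} constrain $u$ by about $D$ more bits than the channel can deliver through those coordinates.

If $\R\ge0$, then \eqref{eq:p1} gives
\begin{equation}
\Phi_k\le\frac{\Lambda}{\Lambda+D'}+O\Big(\frac{\log L}{L}\Big).
\end{equation}
As $m\to\infty$, we have $\Lambda/D\to e-1$ and $D'/D\to1$. Taking $m$ large and then $L$ large proves Theorem~\ref{th:util}, item 2).

Now take $k=1$, and let $\QQ\in\mc A$ be the mean distribution of the code above. Every extension of $\QQ$ in $\Q$ has $\R\le-D'+O(\log L)$, while $I(X;Y)\le(e-1)D+\log m$. This proves Theorem~\ref{th:region}, item 3).

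\subsection{With feedback: a noiseless link and independent noise}\label{sec:ex2}

Let $N=2^{(m+1)L}$. The input is $x=(j,\xi,b)$ with $b\in\{0,1\}^L$. The output is $y=(b,a)$, where $a$ is uniform on $[M]$ and independent of the input. Thus $C=L$. For each $\mathbf a'\in[M]^m$, take a table $h_{\mathbf a'}:\mc U^m\to\{0,1\}^{mL}$. The decoder outputs $v=(\mathbf a',z)$, and the utility is $1$ if
\begin{equation}
\xi_j=u,\qquad a'_j=a,\qquad h_{\mathbf a'}(\xi)=z,\label{eq:win2}
\end{equation}
and $0$ otherwise.

Split time into groups of $m$ letters. At the $j$-th time of a group, the encoder uses position $j$ and the vector $\xi$ of the source symbols of that group. At the end of the group, feedback has given it the vector $\mathbf a'$ of the $m$ noise values. It sends the $mL$ bits of $h_{\mathbf a'}(\xi)$ over the noiseless link during the next group. This one string serves all $m$ letters, so every group except the last earns utility $1$. Hence $\Phi^\star_\f=1$.

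\begin{proposition}\label{pr:2}
For large $L$, the tables can be chosen so that $\Phi_{k,\f}\le k/m+O(1/L)$.
\end{proposition}

The proof is in Appendix~\ref{app:ex2}. For $k=1$, the bound is about $1/m$, while the factor in \eqref{eq:triv} is $1/(m+2)$.

Without feedback, hybrid coding is optimal on this channel for every source and utility. Given a code, write $Y_i=(B_i,A_i)$ and let $W$ consist of $\tau$, $B^n$ and all $A_i$ with $i\ne\tau$. This defines a distribution in $\Q$. Since $A^n$ is independent of $(U^n,B^n)$,
\begin{align}
I(W;Y_\tau)&\ge H(B_\tau)\ge\frac1nH(B^n)\nonumber\\
&\ge\frac1n\sum_iI(U_i;B^n)=I(W;U_\tau).
\end{align}
Therefore $\Phi^\star=\Phi_1\le\Phi_{k,\f}$. Taking $m$ and then $L$ large proves Theorem~\ref{th:fb}, item 3).

\section{Conclusion}\label{sec:concl}

For non-causal encoding and nonnegative utilities, the worst-case ratio between hybrid coding and the optimum is exactly $1-1/e$ without feedback, and it is zero with feedback. Both values are unchanged by coding over any fixed number of letters. The extremal examples use random tables and large alphabets that depend on this number. We do not give an exact characterization of $\mc A$ or $\mc A_\f$. We also do not know whether $1-1/e$ is exact for the utilities of Theorem~\ref{th:fb}, item 2), or whether some other single-letter formula approximates $\Phi^\star_\f$ within a constant factor.

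\appendix

\subsection{Preliminaries and achievability proofs}\label{app:basic}

The following three operations preserve each of the sets $\Q$ and $\Q_\f$.

\emph{Time sharing.} Let $W=X$ be capacity-achieving and independent of $U$, and let $V$ be constant. This distribution has $\R=C$. Mix a distribution whose constraint is $\R_0$ with this one, with weights $\theta$ and $1-\theta$. Draw the selector independently of $U$ and include it in $W$. In \eqref{eq:R2}, the first term is at least its average over the selector, and the second term equals its average. So the mixture has
\begin{equation}
\R\ge\theta\R_0+(1-\theta)C.\label{eq:mix}
\end{equation}
Since $\Phi\ge0$, it keeps at least a fraction $\theta$ of the expected utility.

\emph{Deterministic inputs.} Write $X$ as a function of $(U,W,W')$, where $W'$ is finite and independent of $(U,W)$, and replace $W$ by $(W,W')$. Then $I(W;Y)$ does not decrease and $I(W;U)$ is unchanged. Also
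\[
I(U;V|W,W',Y)\le I(U,W';V|W,Y)=I(U;V|W,Y).
\]
We may thus assume that $X$ is a function of $(U,W)$, without decreasing $\R$ or changing the marginal $\QQ$.

\emph{Cardinality.} By \eqref{eq:R2},
\[
\R=H(Y)-H(U)+\big[H(U|W,Y,V)-H(Y|U,W)\big].
\]
The marginal $\QQ$ and the bracket are averages over $w$ of functions of the conditional law given $W=w$. By Carath\'eodory's theorem, both can be preserved with $|\mc W|\le|\mc U\times\mc X\times\mc Y\times\mc V|+1$. Under this bound, $\Q$ and $\Q_\f$ are compact and $\R$ is continuous.

\emph{Proof of Theorem~\ref{th:fb}, item 1).} Assume that $X=x(U,W)$, and choose a rate $r$ with
\[
I(U;V|W,Y)<r<I(W;Y)-I(W;U).
\]
We use the block-Markov scheme of \cite{LT} with a Gel'fand--Pinsker code. Each block of length $n$ has its own independent random codebooks:
\begin{itemize}
\item a Gel'fand--Pinsker codebook of words $W^n$, with $2^{nr}$ bins;
\item for each pair $(w^n,y^n)$, a list of $2^{nr}$ words $V^n$ drawn from $\prod_i\QQ(v_i|w_i,y_i)$.
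\end{itemize}
In block $b$, the encoder picks a word of bin $m_{b-1}$ that is jointly typical with the source block, and sends $x(U_i,W_i)$. The index $m_0$ is fixed. After learning $Y^n$ by feedback, it picks the index $m_b$ of a word $V^n$ in the list of $(W^n,Y^n)$ that is jointly typical with $(U^n,W^n,Y^n)$.

The index $m_{b-1}$ is independent of the source, noise and codebooks of block $b$. By the Gel'fand--Pinsker analysis \cite[Ch.~7]{EGK}, with probability tending to one, $(U^n,W^n,Y^n)$ is typical and the decoder recovers $W^n$ and $m_{b-1}$. By the covering lemma \cite[Ch.~3]{EGK}, a suitable $m_b$ exists with probability tending to one. The decoder therefore finds $V^n$ for every block except the last. Letting $n$ and then the number of blocks grow gives $\QQ\in\mc A_\f$.

\emph{Proof that $\Phi_k\le\Phi^\star$ and $\Phi_{k,\f}\le\Phi^\star_\f$.} A block channel is itself a memoryless channel, so it suffices to treat $k=1$. If $C>0$, then \eqref{eq:mix} with $\theta\uparrow1$ turns $\R\ge0$ into $\R>0$, and item 1) of Theorem~\ref{th:region} or \ref{th:fb} applies. If $C=0$, then $\R\ge0$ forces $I(U;W,Y,V)=0$. The distribution is then produced by a one-letter code with shared randomness $W$ and local randomness. Fixing the best realization of this randomness gives a deterministic code with at least the same utility.

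\subsection{Converse proofs}\label{app:conv}

Fix a code of length $n$, with or without feedback, and let $(U,X,Y,V)=(U_\tau,X_\tau,Y_\tau,V_\tau)$. For $s\in[0,1]$, let $A\subseteq[n]$ contain each index independently with probability $s$, independently of everything else. Put $A_i=A\setminus\{i\}$ and
\begin{equation}
\psi(s)=\frac1nI(U_A;Y^n|A).
\end{equation}
This is a polynomial in $s$ with $\psi(0)=0$. The channel is memoryless and mutual information is concave in the input law, so
\begin{equation}
\psi(1)\le\frac1n\sum_iI(X_i;Y_i)\le I(X;Y).\label{eq:psi1}
\end{equation}

For any set function $\mu$, the derivative of $\E[\mu(A)]$ with respect to $s$ is $\sum_i\E[\mu(A_i\cup\{i\})-\mu(A_i)]$. Hence
\begin{align}
\psi'(s)&=\frac1n\sum_iI(U_i;Y^n|A_i,U_{A_i})\nonumber\\
&=\frac1n\sum_iI(U_i;A_i,U_{A_i},Y^n),\label{eq:der}
\end{align}
where the second equality holds because the source is i.i.d.

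Define $W=(\tau,W_\tau)$, with
\begin{equation}
W_i=\begin{cases}(A_i,U_{A_i},Y^{i-1},Y_{i+1}^n)&\text{without feedback,}\\(A_i,U_{A_i},Y^{i-1})&\text{with feedback.}\end{cases}
\end{equation}
In both cases, $Y_i$ has law $\mc T(\cdot|X_i)$ given $(U_i,W_i,X_i)$. Moreover,
\begin{align}
I(U;W,Y,V)&=\frac1n\sum_iI(U_i;W_i,Y_i,V_i)\label{eq:c1}\\
&\le\psi'(s),\label{eq:c2}\\
I(U,W;Y)&\ge\frac1n\sum_iI(U_i,W_i;Y_i)\label{eq:c3}\\
&\ge\frac1n\sum_iI(U_A;Y_i|Y^{i-1},A)=\psi(s).\label{eq:c4}
\end{align}
Equation \eqref{eq:c1} holds because $U_\tau$ is independent of $\tau$.\\
Inequality \eqref{eq:c2} follows from \eqref{eq:der}, since $(W_i,Y_i,V_i)$ is a function of $(A_i,U_{A_i},Y^n)$.\\
Inequality \eqref{eq:c3} drops the term $I(\tau;Y)$.\\
Inequality \eqref{eq:c4} holds because the event $\{i\in A\}$ is independent of $(U_i,W_i,Y_i)$, and $(U_i,W_i)$ determines $(U_A,Y^{i-1},A)$ once we know whether it occurs.

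Thus the right side of \eqref{eq:R2} is at least $\psi(s)-\psi'(s)$. Now
\begin{equation}
\int_0^1e^{-s}\big(\psi'(s)-\psi(s)\big)\,ds=\frac{\psi(1)}e,\quad\int_0^1e^{-s}ds=\frac{e-1}e.
\end{equation}
So some $s$ has $\psi'(s)-\psi(s)\le\psi(1)/(e-1)$. For this $s$, \eqref{eq:psi1} gives
\begin{equation}
I(U,W;Y)-I(U;W,Y,V)\ge-\frac{I(X;Y)}{e-1}.\label{eq:cv}
\end{equation}

Without feedback, $V$ is a function of $(W,Y)$, so the joint distribution belongs to $\Q$.

With feedback, redraw $V$ from its conditional law given $(U,W,Y)$. The new distribution belongs to $\Q_\f$. The laws of $(U,X,Y)$ and $(U,W,Y,V)$ are unchanged, so \eqref{eq:cv} still holds.

The cardinality bound and compactness extend these conclusions from mean distributions to their limits. This proves Theorem~\ref{th:region}, item 2), and the first claim of Theorem~\ref{th:fb}, item 2).

Finally, apply this to an optimal $\QQ$, and use \eqref{eq:mix} with $\R_0\ge-C/(e-1)$ and $\theta=1-1/e$. The mixture has $\R\ge0$. Hence $\Phi_1\ge(1-1/e)\Phi^\star$. The same holds with feedback if $\Phi=\Phi'(u,x,y)+\Phi''(u,y,v)$, because $\E[\Phi]$ then depends only on the two preserved marginals.

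\subsection{Proof of Proposition~\ref{pr:1}}\label{app:ex1}

Draw all table entries independently and uniformly. We use the following Chernoff bound: a sum of independent $[0,1]$-valued variables with mean at most $\lambda$ exceeds $2\lambda$ with probability at most $e^{-\lambda/3}$. For $F\subseteq[m]$ with $|F|\le m-1$, let
\begin{equation}
c(F)=\sum_{\emptyset\ne G\subseteq F}(m-1-|G|)!\,L.
\end{equation}
The $i$-th equation in \eqref{eq:win1} splits into one equation $(i,G)$ for each nonempty $G\subseteq[m]\setminus\{i\}$.

\emph{Step 1: the equations constrain the source.} Fix $J\subseteq[m]$ with $|J|\le k$, a position $j\in J$, and $F\subseteq[m]\setminus\{j\}$. Keep the equations $(i,G)$ with $i\notin J$ and $j\in G\subseteq F\cup\{j\}$. They involve only $\xi_j$ and $\xi_F$. Let $d$ be their total length in bits.

Suppose first that $J=\{j\}$, and write $G=G'\cup\{j\}$. If $|G'|\le m-2$, there are $m-1-|G'|$ choices of $i$, each contributing $(m-2-|G'|)!\,L$ bits. The total for $G'$ is $(m-1-|G'|)!\,L$, which equals $D$ when $G'=\emptyset$. If $|G'|=m-1$, the total is $0$, whereas the corresponding term of $c(F)$ is $L$. So
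\[
c(F)+D-L\le d\le c(F)+D.
\]
Each further element of $J$ removes at most
\[
\sum_{r=0}^{m-2}\binom{m-2}{r}(m-2-r)!\,L\le\frac{3D}{m-1}
\]
bits. Since $L\le D/(m-1)$, in all cases
\begin{equation}
c(F)+D'\le d\le\Lambda+D.
\end{equation}

Fix $v$ and $\xi_F$. Distinct values of $\xi_j$ satisfy the kept equations independently, each with probability $2^{-d}$, and $N2^{-d}\ge\sqrt N$. Let $\mc E_J$ be the event that, for all $j\in J$ and all $F$, $\xi_F$, $v$,
\begin{equation}
\#\{\xi_j\text{ satisfying the kept equations}\}\le2N2^{-c(F)-D'}.\label{eq:fiber}
\end{equation}
There are $2^{O(L)}$ choices, each failing with probability at most $e^{-\sqrt N/3}$. Hence all the events $\mc E_J$ hold with probability tending to one. Note that $\mc E_J$ depends only on the tables $h_{i,a,G}$ with $i\notin J$.

\emph{Step 2: a moment bound.} Fix a map $\varphi:\mc U^k\to\mc X^k$ and a vector $\mathbf j\in[m]^k$, and let $J$ be the set of entries of $\mathbf j$. Condition on the tables with $i\notin J$, and assume that $\mc E_J$ holds. Fix also $S\subseteq[k]$ and $\mathbf v\in\mc V^k$.

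Call $\mathbf u\in\mc U^k$ a \emph{candidate} if $\varphi(\mathbf u)$ has the form $(j_t,\xi^t)_{t\in[k]}$ and, for each $t\in S$, we have $\xi^t_{j_t}=u_t$ and $\xi^t$ satisfies the equations of $v_t$ with $i\notin J$. Given $\mathbf a\in[M]^k$ and strings $z_1,\dots,z_k$, a candidate \emph{survives} if $h_{j_t,a_t}(\xi^t)=z_t$ for all $t\in S$. Let $Z$ be the number of survivors.

Put $K=L^2$ and
\begin{equation}
\mu_S=N^k\Big(2(K+1)^m\,2^{-\Lambda-D'}\Big)^{|S|}.
\end{equation}
We claim that $\E[Z^K]\le\mu_S^K$ if the entries of $\mathbf a$ are distinct. The argument is the high-moment method used for subgraph counts in \cite{JOR}.

Expand $Z^K$ as a sum over sequences of $K$ candidates, and add the candidates one at a time. Consider a new candidate. For $t\in S$, let $F_t$ be the set of $p\ne j_t$ such that its coordinate $\xi^t_p$ equals the coordinate $\xi^t_p$ of some earlier candidate.

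If $G\not\subseteq F_t$, the new candidate reads the table $h_{j_t,a_t,G}$ at an entry that no earlier candidate has read. Different $t$ use different tables. So, given that the earlier candidates survive, the new one survives with probability at most
\begin{equation}
\prod_{t\in S}2^{-\Lambda+c(F_t)}.\label{eq:surv}
\end{equation}

For given sets $F_t$, there are at most $\prod_{t\in S}K^{|F_t|}$ choices of the values $\xi^t_{F_t}$. By \eqref{eq:fiber}, each choice is compatible with at most
\begin{equation}
N^k\prod_{t\in S}2\cdot2^{-c(F_t)-D'}\label{eq:count}
\end{equation}
candidates. The terms $c(F_t)$ cancel in the product of \eqref{eq:surv} and \eqref{eq:count}. Since $\sum_FK^{|F|}\le(K+1)^m$, the sum over the new candidate is at most $\mu_S$. This proves the claim.

Markov's inequality now gives $\Pr(Z>2\mu_S)\le2^{-L^2}$.

\emph{Step 3: all maps at once.} Call $\mathbf a$ \emph{bad for} $(\varphi,\mathbf j)$ if $Z>2\mu_S$ for some $S$, $\mathbf v$ and $z_1,\dots,z_k$. There are $2^{O(L)}$ such choices. Under the conditioning of Step 2, the expected fraction of bad vectors is therefore at most
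\[
\frac{k^2}M+2^{O(L)-L^2}\le\frac1L.
\]
This fraction is a function of $M$ independent families of tables, one family for each index $a$. Changing one family changes it by at most $k/M$. By McDiarmid's inequality \cite{McD}, it exceeds $2/L$ with probability at most $\exp(-2M/(kL)^2)$.

The number of pairs $(\varphi,\mathbf j)$ is $\exp(O(LN^k))$, and $M=N^{k+1}$. For large $L$, we can thus fix the tables so that, for every $(\varphi,\mathbf j)$, at most a fraction $2/L$ of the vectors $\mathbf a$ is bad.

\emph{Step 4: the information constraint.} Take a $k$-letter distribution in $\Q$. By Appendix~\ref{app:basic}, we may assume that $X^k=\varphi_W(U^k)$. The vector $\mathbf a$ drawn by the channel is uniform and independent of $W$. Except with probability $2m^k/L$, it is not bad for any pair $(\varphi_W,\mathbf j)$. This event is determined by $(W,Y^k)$.

Let $S$ be the random set of letters with utility $1$. The true $U^k$ is a survivor for the parameters given by $(W,Y^k,V^k,S)$. On the event above, it therefore lies in a known set of size at most $2\mu_S$. Since $H(S)\le k$ and $(\Lambda+D')/L=O(1)$,
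\[
H(U^k|W,Y^k,V^k)\le k\log N-(\Lambda+D')\,\E|S|+O(\log L).
\]
Also $I(U^k,W;Y^k)\le k(\Lambda+\log m)$ and $\E|S|=k\,\E[\Phi^{(k)}]$. Substituting in \eqref{eq:R2} gives \eqref{eq:p1}.

\subsection{Proof of Proposition~\ref{pr:2}}\label{app:ex2}

Draw all table entries independently and uniformly. Fix a map $\varphi:\mc U^k\to\mc X$, a letter $t\in[k]$ and a position $j\in[m]$. For $v=(\mathbf a',z)$, let $Z(v)$ be the number of $\mathbf u\in\mc U^k$ such that $\varphi(\mathbf u)$ has the form $(j,\xi,b)$ with $\xi_j=u_t$ and $h_{\mathbf a'}(\xi)=z$.

A given $\xi$ fixes $u_t$, so it accounts for at most $N^{k-1}$ sequences $\mathbf u$. Hence $Z(v)/N^{k-1}$ is a sum of independent $[0,1]$-valued variables, one for each $\xi$. Its mean is at most $N2^{-mL}=2^L$. By the Chernoff bound,
\begin{equation}
\Pr\big(Z(v)>2N^k2^{-mL}\big)\le\exp(-2^L/3).\label{eq:ch2}
\end{equation}

Call $a\in[M]$ \emph{bad for} $(\varphi,t,j)$ if the event in \eqref{eq:ch2} occurs for some $v$ with $a'_j=a$. There are $2^{O(L)}$ such $v$, so $a$ is bad with probability at most $1/L$ for large $L$. Different values of $a$ involve disjoint sets of tables. By Hoeffding's inequality, the fraction of bad values exceeds $2/L$ with probability at most $\exp(-2M/L^2)$. There are $\exp(O(LN^k))$ triples $(\varphi,t,j)$, so we can fix the tables such that this fraction is at most $2/L$ for all of them.

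Take a $k$-letter distribution in $\Q_\f$ with $\R\ge0$. By Appendix~\ref{app:basic}, we may assume that the strategy is a function of $(U^k,W)$. Then $X_t=\varphi_t(U^k)$, where the map $\varphi_t$ is determined by $(W,Y^{t-1})$. The noise at letter $t$ is independent of $(W,Y^{t-1})$. So, except with probability $2km/L$, for no $t$ and $j$ is this noise bad for $(\varphi_t,t,j)$. This event is determined by $(W,Y^k)$.

Let $p$ be the probability that at least one of the $k$ letters has utility $1$. Let $\Gamma$ record the first such letter and its position $j$, or the absence of such a letter. It takes at most $km+1$ values. Suppose that such a letter exists and that the event above holds. By \eqref{eq:win2}, the variables $(W,Y^k,V^k,\Gamma)$ then confine $U^k$ to a set of size at most $2N^k2^{-mL}$. Therefore
\begin{equation}
I(U^k;W,Y^k,V^k)\ge mL\,p-O(1).
\end{equation}
On the other hand,
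\[
I(U^k,W;Y^k)=\sum_tI(U^k,W;Y_t|Y^{t-1})\le kL.
\]
By \eqref{eq:R2}, the condition $\R\ge0$ gives $p\le k/m+O(1/L)$. Since $\E[\Phi^{(k)}]\le p$, the proposition follows.

\end{document}
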